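\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Bens}{B_{\mathrm{ens}}}
\newcommand{\smin}{s_{\min}}

\title{Finite-Width Deep Ensembles Sample the Empirical Bayes Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ensembles are a standard way to attach uncertainty to the predictions of a neural network, yet it is unclear which inference they carry out. They were recently described as empirical Bayes with an unrestricted prior. That description fits every collection of likelihood maximizers, even copies of one network, so it does not determine how much the members disagree. In this work we identify the distribution that training produces. We consider networks of any fixed depth whose last hidden layer is the narrowest, with all weights trained by gradient flow on the squared loss. For nearly orthogonal inputs and \emph{arbitrary} labels, we prove that the predictions of a member are asymptotically a joint sample from the posterior of an infinitely wide Bayesian neural network whose prior covariance is learned from the labels. If the last hidden layer has twice as many neurons as there are training points and the readout starts at zero, this prior is \emph{exactly} the maximum marginal likelihood prior. Other widths and initializations add an explicit penalty to the marginal likelihood. Two guarantees follow at the special width: $(i)$ if the labels come from a prior with unknown covariance, the ensemble matches the posterior of an oracle who knows it; and $(ii)$ for spherical inputs, the spread of the ensemble matches its test error without any model for the labels.
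\end{abstract}

\section{Introduction}

Uncertainty quantification (UQ) for neural networks is dominated by two methods. A Bayesian neural network \citep[BNN;][]{mackay,neal} conditions a prior over weights on the data. A deep ensemble \citep{laks} trains one architecture from several random initializations and reports how much the trained copies disagree. The second recipe mentions neither a prior nor a posterior, and it is natural to ask why its spread should have the right size.

\citet{loaiza} proposed that ensembles perform empirical Bayes, meaning that they learn a prior from the data. They observed that a prior maximizes the marginal likelihood among all distributions exactly when it is supported on the likelihood maximizers, and that such a prior is its own posterior. As they point out, this gives no criterion for choosing among these priors. It also leaves out the main reason to trust empirical Bayes, namely that a learned prior can perform as well as the unknown true one \citep{robbins,efron}. Two questions remain. Which prior does training learn, and is the resulting uncertainty correct?

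In this work we answer both questions for a class of nonlinear deep networks. Suppose there are $n$ training points, the last hidden layer has width $p>n$, and the readout weights are initialized with variance $s^2/p$. Let $B^*$ be the readout covariance which maximizes the marginal likelihood of the infinitely wide BNN with the same activations and depth. We prove that the ensemble samples the posterior of this BNN with prior covariance
\begin{equation}\label{eq:bens}
\Bens=\frac{n}{p-n}\,B^*+\Big(1-\frac np\Big)s^2I .
\end{equation}
For $p=2n$ and $s=0$ this is $B^*$ itself. Independent training runs thus carry out both steps of empirical Bayes, fitting the prior and sampling the posterior, although the loss refers to neither. As $p/n\to\infty$ the first term disappears, which is why infinite-width analyses do not see this behaviour.

\paragraph{What we prove and what we do not} Our theorem is non-asymptotic and describes the joint law of the predictions at $n$ query points. The dataset is fixed, the labels are arbitrary, and $n$ may be any fixed power of the input dimension. All layers are trained, but the hidden weights provably move little, so the theorem does not concern feature learning. It also requires the squared loss, nearly orthogonal inputs, and lower layers which are centred and wider than the last one. We make no claim outside this regime.

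\section{Background}

We are given unit vectors $x_1,\dots,x_{2n}\in\R^d$. The first $n$ have labels, which form the rows of $Y\in\R^{n\times r}$, and the others are query points. The labels may be regression targets or one-hot classes. Our network has $L\ge0$ lower layers of width $q$ and a last hidden layer of width $p$:
\[
h_0(x)=x,\qquad h_l(x)=q^{-1/2}\tau\big(W_lh_{l-1}(x)\big),\qquad f(x)=A^\top\sigma\big(W_{L+1}h_L(x)\big).
\]
The hidden weights are $W=(W_1,\dots,W_{L+1})$ and the readout is $A\in\R^{p\times r}$. The predictions $f(x_{n+1}),\dots,f(x_{2n})$ form the rows of $F\in\R^{n\times r}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $G$ for an $n\times r$ matrix of independent standard Gaussians.

\subsection{Bayesian Neural Networks}

Give $W$ independent standard Gaussian entries, and give $A$ independent $\mathcal N(0,B/p)$ rows. Normalize $\tau$ to have unit Gaussian second moment. At infinite width, $f$ is a Gaussian process $\pi_B$ with covariance $\kappa(\langle x,x'\rangle)B$ \citep{neal,lee18}. Here
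\[
\kappa=\kappa_\sigma\circ\kappa_\tau^{\circ L},\qquad \kappa_u(t)=\sum_{j\ge0}c_j(u)^2t^j,
\]
and $c_j(u)$ are the coefficients of $u$ in the orthonormal Hermite basis. We apply these functions to matrices entrywise. Split the kernel matrix of all $2n$ inputs into training and query blocks, and define
\[
\bar K=\begin{pmatrix}K&K_*^\top\\K_*&K_{**}\end{pmatrix},\qquad M=K_*K^{-1}Y,\qquad \Sigma=K_{**}-K_*K^{-1}K_*^\top .
\]
Conditioning $\pi_B$ on fitting the labels gives the posterior
\begin{equation}\label{eq:post}
F\overset{d}{=}M+\Sigma^{1/2}\,G\,B^{1/2}.
\end{equation}
When $B$ is fixed in advance, the spread of this posterior does not depend on the labels.

\subsection{Empirical Bayes}

Empirical Bayes chooses $B$ from the data. Up to a constant, the log marginal likelihood of $\pi_B$ is
\[
\log p_B(Y)=-\frac n2\log\det B-\frac12\tr\big(B^{-1}Y^\top K^{-1}Y\big).
\]
We set $B^*=Y^\top K^{-1}Y/n$, which is the unique maximizer when $Y$ has rank $r$. The empirical Bayes posterior is \eqref{eq:post} with $B=B^*$. By the same calculation, $\Bens$ maximizes
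\[
\log p_B(Y)-\frac{p-2n}{2}\log\det B-\frac{s^2(p-n)^2}{2p}\tr B^{-1}.
\]
The penalty has the conjugate form, and it vanishes exactly when $p=2n$ and $s=0$.

\subsection{Deep Ensembles}

A member starts with independent standard Gaussian entries in $W$ and independent $\mathcal N(0,s^2/p)$ entries in $A$. It then follows gradient flow in $(W,A)$ on
\[
\mathcal L=\frac12\sum_{i\le n}|f(x_i)-y_i|^2 .
\]
This is maximum likelihood for a Gaussian observation model. For nonsmooth activations, gradient flow means any measurably chosen maximal solution of $(\dot W,\dot A)\in-\partial\mathcal L$, where $\partial$ is the Clarke subdifferential. The trained member is the limit of the flow, with an arbitrary value if there is no limit. Members are independent and identically distributed given the data, so the law of one trained $F$ describes the ensemble.

\section{How Deep Ensembles Learn Their Prior via Gradient Flow}

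We compare the laws of random $n\times r$ matrices with the transport distance
\[
\dist(X,X')=\inf\E\min\big\{1,\|X-X'\|_F/\sqrt n\big\},
\]
where the infimum is over couplings. By Kantorovich duality, $\sqrt n\,\dist(X,X')$ is the supremum of $|\E g(X)-\E g(X')|$ over $1$-Lipschitz functions $g$ with oscillation at most $\sqrt n$.

We first explain where \eqref{eq:bens} comes from. Let $\Phi\in\R^{2n\times p}$ have rows $\sigma(W_{L+1}h_L(x_i))$. Whiten the features, labels and readout by
\[
T=\begin{pmatrix}K^{-1/2}&0\\-\Sigma^{-1/2}K_*K^{-1}&\Sigma^{-1/2}\end{pmatrix},\quad
T\Phi=\begin{pmatrix}Z\\\Xi\end{pmatrix},\quad U=K^{-1/2}Y\Bens^{-1/2},\quad V=A\Bens^{-1/2}.
\]
Then $T\bar KT^\top=I$. The network fits the labels exactly when $ZV=U$, and in that case
\begin{equation}\label{eq:white}
\Sigma^{-1/2}(F-M)\Bens^{-1/2}=\Xi V.
\end{equation}
The initial readout $V_0$ has independent $\mathcal N(0,S/p)$ rows, where $S=s^2\Bens^{-1}$. Equation \eqref{eq:bens} becomes
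\begin{equation}\label{eq:budget}
\frac{U^\top U}{p-n}+\Big(1-\frac np\Big)S=I .
\end{equation}
For any $\Psi\in\R^{2n\times p}$ with upper half $Z$ and lower half $\Xi$, define
\[
\bar V=V_0+Z^+(U-ZV_0),\qquad \Gamma(\Psi)=\Xi\bar V,
\]
where $Z^+$ is the pseudoinverse. If $Z$ has rank $n$, then $\bar V$ is the solution of $ZV=U$ closest to $V_0$.

\begin{observation}\label{obs}
If $p\ge n+4$ and $\Psi$ has independent standard Gaussian entries, independent of $V_0$, then $\dist(\Gamma(\Psi),G)\le C_r(p-n)^{-1/2}$.
\end{observation}
\begin{proof}
Since $\Xi$ is independent of $\bar V$, the matrix $\Gamma(\Psi)$ has the law of $G(\bar V^\top\bar V)^{1/2}$ with $G$ independent of $\bar V$. For a unit vector $v$, orthogonality and the inverse Wishart law give
\[
|\bar Vv|^2=|Z^+Uv|^2+|(I-Z^+Z)V_0v|^2\overset d=\frac{|Uv|^2}{\chi^2_{p-n+1}}+\frac{v^\top Sv}{p}\,\chi^2_{p-n}.
\]
By \eqref{eq:budget}, this is a convex combination of $(p-n)/\chi^2_{p-n+1}$ and $\chi^2_{p-n}/(p-n)$. Both are within $C(p-n)^{-1/2}$ of $1$ in $L^1$. Polarization gives $\E\|\bar V^\top\bar V-I\|\le C_r(p-n)^{-1/2}$. Finally, $\|X^{1/2}-I\|\le\|X-I\|$ for $X\succeq0$.
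\end{proof}

The variance in this Gaussian calculation is known \citep{jacot,dern}. The calculation needs the query features of a neuron to be independent of its training features after whitening. Actual neurons do not have this property: in a shallow network with $d\ll n$, all $2n$ features are functions of just $d$ random numbers. We will show that the conclusion nevertheless holds under the following assumptions, in which $\beta\in(0,1/2]$ and $R\ge2$ are arbitrary constants.

\begin{assumption}\label{a:data}
For $i\ne j$ we have $|\langle x_i,x_j\rangle|\le n^{-\beta}$. The labels satisfy $\|Y\|_F^2\le Rn$.
\end{assumption}

\begin{assumption}\label{a:act}
The activations $\sigma$ and $\tau$ are Lipschitz and not affine. Under a standard Gaussian input, $\tau$ has mean $0$ and variance $1$.
\end{assumption}

\begin{assumption}\label{a:width}
We have $(1+1/R)n\le p\le n^R$ and $0\le s\le R$. If $L\ge1$, then $pn^\beta\le q\le n^R$. Either $s>0$ or $Y$ has rank $r$.
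\end{assumption}

Independent uniform points on the sphere satisfy the input condition with high probability, for a suitable $\beta$, whenever $n$ is at most a fixed power of $d$. No distribution on inputs or labels is assumed, however. Assumption~\ref{a:act} allows ReLU for $\sigma$, and SELU, rescaled $\tanh$ or a standardized ReLU for $\tau$. The last condition of Assumption~\ref{a:width} makes $\Bens$ invertible. Invertibility of $\bar K$ will follow from Lemma~\ref{lem:reg}.

\begin{theorem}\label{thm}
There is a constant $C$, depending only on $\beta,R,r,L,\sigma,\tau$, such that under Assumptions~\ref{a:data}--\ref{a:width} and for $n\ge C$, the predictions of a trained member satisfy
\[
\dist\Big(\Sigma^{-1/2}(F-M)\Bens^{-1/2},\;G\Big)\le Cn^{-\beta/10}.
\]
That is, the ensemble approximates the posterior of $\pi_{\Bens}$. For $p=2n$ and $s=0$, this is the empirical Bayes posterior.
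\end{theorem}

The error is measured in units of the posterior's own spread. In these units two independent posterior samples are about $\sqrt{2rn}$ apart, whereas a member can be coupled to lie within $o(\sqrt n)$ of a posterior sample with high probability. The theorem is therefore informative even when $\Bens$ is very small.

\subsection{Proof of Theorem~\ref{thm}}

We first isolate three properties of whitened neurons. We then show that neurons with these properties can be replaced, one at a time, by Gaussian vectors. The last two steps handle depth and training.

Constants $c,C>0$ depend only on the quantities listed in the theorem and on any subscripts, and $n$ is large. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. An event is \emph{overwhelming} if its probability is at least $1-C_kn^{-k}$ for every $k$. We put
\[
\Delta=n^{(1-\beta)/2}.
\]
By \eqref{eq:budget}, $\|U\|_F\le C\sqrt p$ and $\|S\|\le C$. In particular, $\|V_0\|_F\le C$ is overwhelming.

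We use the following standard inequalities \citep{ledoux,tropp}. An $\ell$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\ell^2$ about its mean, and has Gaussian tails of the same order about its median. A locally Lipschitz function $\varphi$ of such a vector satisfies $\|\varphi-\E\varphi\|_{L^k}\le C_k\|\,|\nabla\varphi|\,\|_{L^k}$, with $C_2=1$ (Poincar\'e). If $\varphi$ is a polynomial of degree $j$, then $\|\varphi\|_{L^k}\le(k-1)^{j/2}\|\varphi\|_{L^2}$ (hypercontractivity). Finally, independent centred symmetric $m\times m$ matrices with $\|X_j\|\le b$ and $\|\sum_j\E X_j^2\|\le v$ satisfy $\P(\|\sum_jX_j\|\ge t)\le2m\exp(-t^2/(2v+2bt/3))$ (matrix Bernstein).

\paragraph{Step 1: whitened neurons} Call a random vector $\psi\in\R^{2n}$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\E\psi\psi^\top=I$;
\item[(ii)] $\psi$ is a $C\Delta$-Lipschitz function of a standard Gaussian vector;
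\item[(iii)] $\|\langle v,\psi\rangle\|_{L^k}\le C_k|v|$ for all $v$ and $k$.
\end{enumerate}
A standard Gaussian vector is regular. So is a whitened neuron, as we now show.

\begin{lemma}\label{lem:reg}
Let $v_1,\dots,v_{2n}$ be unit vectors whose Gram matrix $\Omega$ has off-diagonal entries at most $2n^{-\beta}$ in absolute value, and let $u\in\{\sigma,\tau\}$. Then $\|\Omega\|\le5\Delta^2$, and $\kappa_u(\Omega)\succeq\lambda I$ for a constant $\lambda>0$. If $T'$ is square, $T'\kappa_u(\Omega)T'^\top=I$, and $w$ is standard Gaussian, then $\psi=T'\big(u(\langle w,v_i\rangle)\big)_{i\le2n}$ is regular.
\end{lemma}
\begin{proof}
Row sums bound $\|\Omega\|$. Since $u$ is not a polynomial, $c_j(u)\neq0$ for some fixed $j\ge2/\beta$. For this $j$, the entrywise power $\Omega^{\odot j}$ is at least $I/2$ by diagonal dominance. All entrywise powers are positive semidefinite by the Schur product theorem. Hence $\kappa_u(\Omega)\succeq\lambda I$ and $\|T'\|\le\lambda^{-1/2}$. Property (i) is the Hermite expansion of $\E[u(\langle w,v_i\rangle)u(\langle w,v_{i'}\rangle)]$. Property (ii) follows from the bounds on $\|T'\|$ and $\|\Omega\|$.

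For (iii), take $k$ even and $|v|=1$. Write $\langle v,\psi\rangle=\sum_ie_iu(\langle w,v_i\rangle)$, where $|e|\le C$. Split the Hermite series of $u$ at degree $J=\lceil k/\beta\rceil$. The degrees below $J$ give the orthogonal projection of $\langle v,\psi\rangle$ onto polynomials of degree below $J$. By hypercontractivity, its $L^k$ norm is at most $C_k$.

Let $u_i$ be the remaining part of $u$ evaluated at $\langle w,v_i\rangle$. It has finite moments of every order. Expand $\E(\sum_ie_iu_i)^k$ over $k$-tuples of indices. Tuples in which every index is repeated contribute at most $C_k|e|^k$. In any other tuple some index $i$ occurs once. The projection of $v_i$ onto the span of the other vectors in the tuple has norm $\rho\le C_kn^{-\beta}$. Conditioning on the component of $w$ in that span multiplies the $j$th Hermite coefficient of $u_i$ by $\rho^j$. By Cauchy--Schwarz, the expected product of the $u$'s is therefore at most $C_k\rho^J\le C_kn^{-k}$ in absolute value. These tuples contribute at most $C_kn^{-k}(\sum_i|e_i|)^k\le C_k$.
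\end{proof}

We need three consequences of regularity. Property (i) gives $|\E\psi|\le1$, so (ii) implies
\begin{equation}\label{eq:exp}
\E e^{|\langle v,\psi\rangle|}\le2e^{|v|+C\Delta^2|v|^2}.
\end{equation}
For symmetric $H$, the gradient of $\psi^\top H\psi$ in the underlying Gaussian vector has norm at most $C\Delta|H\psi|$. Poincar\'e's inequality and (iii) give
\begin{equation}\label{eq:quad}
\|\psi^\top H\psi-\tr H\|_{L^4}\le C\Delta\|H\|_F .
\end{equation}
Finally, let $\Pi$ be a fixed orthogonal projection of rank at most $m$, where $m\ge n/\log^3n$. By (i) and (ii), $|\Pi\psi|^2\le4m$ is overwhelming. By (iii), truncating to this event changes the second moment by less than any power of $1/n$. If $\Psi$ has $k\le n^R$ independent regular columns, matrix Bernstein thus shows that the following bound is overwhelming:
\begin{equation}\label{eq:bern}
\|\Pi(\Psi\Psi^\top-kI)\Pi\|\le C\big(\sqrt{mk}\,\log n+m\log^2n\big).
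\end{equation}

\begin{lemma}\label{lem:sv}
Let $\Psi$ have $p-1$ or $p$ independent regular columns, not necessarily with the same law, and let $Z$ be its upper half. Then $\|\Psi\|\lesssim\sqrt p$ and $\smin(Z)\gtrsim\sqrt p$ are overwhelming, where $\smin(Z)=\min_{|v|=1}|Z^\top v|$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:bern}. For the second, write $Z=(Z_1,Z_2)$ with $Z_1$ square. The matrix $Z_2$ has at least $cp$ columns. If $p\ge n\log^3n$, let $\mathcal S=\R^n$. Otherwise put $t=\log^{-8}n$, and let $\mathcal S$ be spanned by the eigenvectors of $Z_1Z_1^\top$ with eigenvalue at most $tn$.

We claim that $\dim\mathcal S\le p/\log^3n$ with probability tending to one. Only the second case needs proof. Let $\rho=\tr(Z_1Z_1^\top+tnI)^{-1}$, and let $Q_j$ be the same inverse with the column $z_j$ omitted. The Sherman--Morrison formula gives
\[
tn\rho=\sum_{j\le n}\frac1{1+z_j^\top Q_jz_j}.
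\]
Multiply by $\rho/n$, and use $\rho\le\tr Q_j$ and \eqref{eq:quad}. This yields
\[
t\,\E\rho^2\le1+\max_j\E|z_j^\top Q_jz_j-\tr Q_j|\le1+\frac{C\Delta}{t\sqrt n}\le2 .
\]
Since $\dim\mathcal S\le2tn\rho$, we get $\E\dim\mathcal S\le3n/\log^4n$, and Markov's inequality proves the claim.

Condition on $Z_1$ and apply \eqref{eq:bern} with $m=p/\log^3n$. With probability tending to one, $|Z_2^\top v|\ge c\sqrt p\,|v|$ for all $v\in\mathcal S$. Write a general vector as $v=v_1+v_2$, with $v_1\perp\mathcal S$ and $v_2\in\mathcal S$. The definition of $\mathcal S$ gives $\sqrt p\,|v_1|\lesssim|Z_1^\top v|$. Also,
\[
c\sqrt p\,|v_2|\le|Z_2^\top v|+\|Z_2\|\,|v_1|\lesssim|Z^\top v| .
\]
So the median of $\smin(Z)$ is $\gtrsim\sqrt p$. By (ii), $\smin(Z)$ is a $C\Delta$-Lipschitz function of Gaussian variables. Since $\Delta\le n^{-\beta/2}\sqrt p$, the event that it exceeds half its median is overwhelming.
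\end{proof}

\paragraph{Step 2: replacing neurons by Gaussians} We use Lindeberg's replacement method. When $p$ is comparable to $n$, one neuron changes $\Gamma$ by a matrix of constant norm, so a direct Taylor bound is too weak. However, the changes caused by two independent neurons are nearly orthogonal. The next lemma exploits this through the classical $\chi^2$ identity for Gaussian mixtures \citep{ingster}.

\begin{lemma}\label{lem:smooth}
Let $g:\R^{n\times r}\to\R$ be $1$-Lipschitz, and put $g_\eta(X)=\E g(X+\eta G)$. For bounded random matrices $D$ and $\tilde D$,
\[
|\E g_\eta(D)-\E g_\eta(\tilde D)|^2\le\|\E D-\E\tilde D\|_F^2+\eta^{-2}\|\E D^{\otimes2}-\E\tilde D^{\otimes2}\|_F^2+\eta^{-4}\max\E\big[|\xi|^3e^{|\xi|/\eta^2}\big].
\]
Here $\xi=\langle D_1,D_2\rangle$, and the maximum is over independent $D_1,D_2$, each distributed as $D$ or as $\tilde D$.
\end{lemma}
\begin{proof}
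Let $\ell_X(G)=\exp(\langle X,G\rangle/\eta-\|X\|_F^2/(2\eta^2))$. Then $g_\eta(X)=\E[g(\eta G)\ell_X(G)]$ and $\E[\ell_X\ell_{X'}]=e^{\langle X,X'\rangle/\eta^2}$. Let $\nu$ be the law of $D$ minus the law of $\tilde D$. The variable $\int\ell_X\,d\nu(X)$ has mean zero, and $g(\eta G)$ has variance at most $\eta^2$. By Cauchy--Schwarz,
\[
\Big|\int g_\eta\,d\nu\Big|^2\le\eta^2\iint e^{\langle X,X'\rangle/\eta^2}\,d\nu(X)\,d\nu(X').
\]
Now use $|e^t-1-t-t^2/2|\le|t|^3e^{|t|}/6$. The constant term integrates to zero, and the remainder involves four pairs of laws.
\end{proof}

\begin{proposition}\label{prop}
If $\Psi$ has $p$ independent regular columns and is independent of $V_0$, then $\dist(\Gamma(\Psi),G)\le Cn^{-\beta/10}$.
\end{proposition}
\begin{proof}
Fix a test function $g$ in the dual formula for $\dist$, and put $\eta=n^{-\beta/10}$. Replacing $g$ by $g_\eta$ changes each expectation by at most $\eta\sqrt{nr}$. We now replace the columns of $\Psi$ by standard Gaussian vectors, one at a time, and bound the change in $\E g_\eta(\Gamma)$.

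Fix one step. Let $\psi=(z,\zeta)$ be the column being replaced, and let $a_0\in\R^r$ be its row of $V_0$. A subscript ``$-$'' means that this neuron is omitted. Condition on $\Psi_-$ and $V_{0,-}$, and define
\[
Q=(Z_-Z_-^\top)^{-1},\qquad \alpha=Q(U-Z_-V_{0,-}),\qquad N=\big(-\Xi_-Z_-^\top Q,\ I\big)\in\R^{n\times2n}.
\]
By Lemma~\ref{lem:sv}, the bounds
\[
\|Q\|\lesssim p^{-1},\qquad\|\alpha\|_F\lesssim p^{-1/2},\qquad\|N\|\lesssim1
\]
are overwhelming. We may assume them, because $g$ has oscillation at most $\sqrt n$ and there are at most $n^R$ steps.

The full solution has the form $\bar V=V_0+Z^\top\alpha'$. Its row for the distinguished neuron is $a=a_0+\alpha'^\top z$. The constraint $Z\bar V=U$ reads $\alpha'=\alpha-Qza^\top$. Solving these two equations gives
\[
\Gamma=\Gamma_-+D,\qquad D=N\psi a^\top,\qquad a=\frac{a_0+\alpha^\top z}{1+z^\top Qz}.
\]
By (iii), $\|\,|a|\,\|_{L^k}\le\|\,|a_0+\alpha^\top z|\,\|_{L^k}\lesssim C_kp^{-1/2}$. Put $\check a=(a_0+\alpha^\top z)/(1+\tr Q)$. H\"older's inequality and \eqref{eq:quad} give
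\begin{equation}\label{eq:acheck}
\|\,|a-\check a|\,\|_{L^2}\lesssim p^{-1/2}\,\Delta\sqrt n/p\le\Delta/p .
\end{equation}
By (i), both $\E[\psi\check a^\top]$ and $\E[\check a\check a^\top]$ are the same for every regular law of $\psi$. We now bound the three terms in Lemma~\ref{lem:smooth}.

\emph{First moments.} The coordinates of $\psi$ are orthonormal in $L^2$. Bessel's inequality and \eqref{eq:acheck} give $\|\E[\psi(a-\check a)^\top]\|_F\lesssim\Delta/p$. So the replacement changes $\E D$ by $\lesssim\Delta/p$.

\emph{Second moments.} The blocks of $\E D^{\otimes2}$ are $N\,\E[a_ia_j\psi\psi^\top]N^\top$ for $1\le i,j\le r$. Testing against symmetric matrices and using \eqref{eq:quad},
\[
\|\E[a_ia_j(\psi\psi^\top-I)]\|_F\le C\Delta\|a_ia_j\|_{L^2}\lesssim\Delta/p .
\]
By \eqref{eq:acheck}, also $|\E a_ia_j-\E\check a_i\check a_j|\,\|I\|_F\lesssim\Delta/p$. So the replacement changes $\E D^{\otimes2}$ by $\lesssim\Delta/p$.

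\emph{Remainder.} Set $D$ to zero outside the overwhelming event $\{|a|\le n^{\beta/10}p^{-1/2},\ |\psi|\le3\sqrt n\}$. Since $\|\,\|D\|_F\|_{L^4}\lesssim1$, this changes $\E g_\eta(\Gamma)$ and the first two moments by less than any power of $1/n$. For two independent increments, indexed by $(1)$ and $(2)$,
\[
|\xi|\le|a^{(1)}|\,|a^{(2)}|\,|\langle\psi^{(1)},N^\top N\psi^{(2)}\rangle| .
\]
Thus $\|\xi\|_{L^6}\lesssim\sqrt n/p$ by (iii). Next condition on $\psi^{(2)}$. Either $\xi=0$ or $|\psi^{(2)}|\le3\sqrt n$, and in the second case
\[
2|\xi|/\eta^2\le|\langle\psi^{(1)},v\rangle|,\qquad v=2n^{2\beta/5}p^{-1}N^\top N\psi^{(2)},\qquad\Delta|v|\lesssim n^{-\beta/10}.
\]
By \eqref{eq:exp}, $\E e^{2|\xi|/\eta^2}\le C$. Cauchy--Schwarz now gives $\E[|\xi|^3e^{|\xi|/\eta^2}]\lesssim(\sqrt n/p)^3$.

Apply Lemma~\ref{lem:smooth} to $g(\Gamma_-+\cdot)$, sum over the $p$ steps, and divide by $\sqrt n$. The total is
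\[
\lesssim\frac p{\sqrt n}\Big(\frac{\Delta}{\eta p}+\frac{n^{3/4}}{\eta^2p^{3/2}}\Big)\le n^{-2\beta/5}+n^{\beta/5-1/4}\le2n^{-3\beta/10}.
\]
Adding the smoothing error and the bound in Observation~\ref{obs} completes the proof.
\end{proof}

\paragraph{Step 3: depth} Let $H_l$ be the matrix with columns $h_l(x_1),\dots,h_l(x_{2n})$.

\begin{lemma}\label{lem:deep}
At initialization, the following holds on an overwhelming event for $W_1,\dots,W_L$. We have $\|H_l\|\le C\Delta$ and $|h_l(x_i)|\le2$ for all $l$ and $i$. Conditionally on these layers, there is a function $\Psi$ of $W_{L+1}$ with $p$ independent regular columns such that $\|T\Phi-\Psi\|\lesssim\Delta$ is overwhelming.
\end{lemma}
\begin{proof}
Let $\Omega_0$ be the Gram matrix of the inputs, and put $\Omega_{l+1}=\kappa_\tau(\Omega_l)$. Assumption~\ref{a:act} gives $\kappa_\tau(1)=1$ and $|\kappa_\tau(t)|\le|t|$. So Lemma~\ref{lem:reg} applies to every $\Omega_l$, and both $\Omega_{l+1}$ and $\bar K=\kappa_\sigma(\Omega_L)$ are at least $\lambda I$. If $L=0$, take $\Psi=T\Phi$. Assume from now on that $L\ge1$.

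Write $\Omega'\approx\Omega$ if, for some $\varepsilon\lesssim q^{-1/2}$, corresponding entries differ by at most $\varepsilon$ and
\[
(1-\varepsilon\sqrt n)\,\Omega\preceq\Omega'\preceq(1+\varepsilon\sqrt n)\,\Omega .
\]
Since $\varepsilon\sqrt n\to0$, finitely many such relations can be composed. We show by induction that the following is overwhelming: $\big||h_l(x_i)|-1\big|\lesssim q^{-1/2}$ for all $i$, and the Gram matrix $\Omega_l'$ of the vectors $v_i=h_l(x_i)/|h_l(x_i)|$ satisfies $\Omega_l'\approx\Omega_l$. This is trivial for $l=0$. It implies that Lemma~\ref{lem:reg} applies to the $v_i$, and hence that $\|H_l\|\le C\Delta$.

Assume the claim for $l$. We first check that $\kappa_u(\Omega_l')\approx\kappa_u(\Omega_l)$ for $u\in\{\sigma,\tau\}$. The $j$th entrywise powers have equal diagonals, and their other entries differ by at most $j(2n^{-\beta})^{j-1}\varepsilon$. This proves the entrywise bound. It also shows that all terms with $j>1+2/\beta$ together differ by at most $\varepsilon$ in operator norm, which suffices because $\kappa_u(\Omega_l)\succeq\lambda I$. For each of the finitely many other $j$, the Schur product theorem places $\Omega_l'^{\odot j}$ between $(1\pm\varepsilon\sqrt n)^j\Omega_l^{\odot j}$.

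For $l<L$, let $g_i=q^{-1/2}\tau(W_{l+1}v_i)$. By Lemma~\ref{lem:reg}, \eqref{eq:bern}, and the scalar Bernstein inequality for the entries, their Gram matrix is $\approx\kappa_\tau(\Omega_l')\approx\Omega_{l+1}$. The bounds $|W_{l+1}v_i|\le2\sqrt q$ are overwhelming. Therefore $h_{l+1}(x_i)$ and its normalization are both within $\varepsilon\lesssim q^{-1/2}$ of $g_i$. Such a perturbation changes Gram entries by at most $C\varepsilon$, and it changes $|\sum_ie_ig_i|$ by at most
\[
\varepsilon\sqrt{2n}\,|e|\le C\varepsilon\sqrt n\,(e^\top\Omega_{l+1}e)^{1/2}.
\]
This completes the induction.

At the last layer, let $\Phi'$ have rows $\sigma(W_{L+1}v_i)$. Put $J=T\kappa_\sigma(\Omega_L')T^\top$ and $\Psi=J^{-1/2}T\Phi'$. The columns of $\Psi$ are regular by Lemma~\ref{lem:reg}, and $\|J-I\|\lesssim\sqrt{n/q}$. The bounds $\|\Psi\|\lesssim\sqrt p$ and $|W_{L+1}v_i|\le2\sqrt p$ are overwhelming. They give
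\[
\|T\Phi-\Psi\|\le\|T\|\,\|\Phi-\Phi'\|_F+\|J^{1/2}-I\|\,\|\Psi\|\lesssim\sqrt{np/q}\le\Delta.\qedhere
\]
\end{proof}

\paragraph{Step 4: training} It remains to compare the trained network with $\Gamma(\Psi)$.

\begin{lemma}\label{lem:flow}
Let $\Psi$ be as in Lemma~\ref{lem:deep}. On an overwhelming event, gradient flow converges to a network which fits the labels and satisfies
\[
\big\|\Sigma^{-1/2}(F-M)\Bens^{-1/2}-\Gamma(\Psi)\big\|_F\lesssim\Delta .
\]
\end{lemma}
\begin{proof}
Let $\Phi_{\mathrm{tr}}$ be the upper half of $\Phi$, and let $E=\Phi_{\mathrm{tr}}A-Y$ be the training residual. We work on the events of Lemmas~\ref{lem:sv} and \ref{lem:deep}. We also assume that initially $\|V_0\|_F\le C$, $\|W_l\|\le3\sqrt q$ for $l\ge2$, and $\|E_0\|_F\lesssim\sqrt n$. These events are overwhelming. For the last one, note that each row of $\Phi$ has norm at most $C\sqrt p$, so each initial output is conditionally Gaussian with bounded variance.

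Take $W,W'$ within Frobenius distance $1$ of the initial hidden weights. Then
\[
\|H_l-H_l'\|_F\le Cq^{-1/2}\big(\|W_l-W_l'\|_F\|H_{l-1}\|+\|W_l'\|\,\|H_{l-1}-H_{l-1}'\|_F\big),
\]
where the last term vanishes for $l=1$. By induction, $\|H_l-H_l'\|_F\le Cq^{-1/2}\Delta\|W-W'\|_F$ and $\|H_l\|\le C\Delta$ throughout this ball. The same inequality for the last layer, which has no factor $q^{-1/2}$, shows that $W\mapsto\Phi$ is $C\Delta$-Lipschitz in Frobenius norm. Inside the ball, the flow therefore satisfies, almost everywhere,
\begin{equation}\label{eq:flow}
\dot A=-\Phi_{\mathrm{tr}}^\top E,\qquad\|\dot W\|_F\le C\Delta\|A\|_F\|E\|_F,\qquad\|\dot\Phi\|_F\le C\Delta\|\dot W\|_F .
\end{equation}

Let $t_1$ be the supremum of times $t$ up to which the flow exists and $\int_0^t\|\dot W\|_F\le1/2$. Put $\Psi_t=T\Phi_t$ for $0\le t<t_1$. On $[-1,0]$, interpolate linearly from $\Psi_{-1}=\Psi$ to $\Psi_0$, and keep $V_t=V_0$. This path has length $\lesssim\Delta$ in operator norm. Consequently $\smin(Z_t)\gtrsim\sqrt p$ and $\|\Psi_t\|\lesssim\sqrt p$ along it. For $P=Z^+Z$, differentiation gives $\|\dot P\|\le2\|\dot Z\|/\smin(Z)$ and $\|\tfrac d{dt}Z^+\|\le2\|\dot Z\|/\smin(Z)^2$. Hence
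\begin{equation}\label{eq:path}
\int_{-1}^{t_1}\Big(\|\dot P\|+\big\|\tfrac d{dt}Z^+U\big\|_F\Big)\,dt\lesssim\Delta/\sqrt p .
\end{equation}

For $t>0$ we have $\dot V=-Z^\top KZ(V-Z^+U)$. Since $Z^\top KZ\succeq0$, the norm $\|V-Z^+U\|_F$ grows by at most the integral in \eqref{eq:path}. Thus $\|V_t\|_F\lesssim1$. Assumptions~\ref{a:data} and \ref{a:width}, together with $K\succeq\lambda I$, give $\|\Bens\|\le C$. So $\|A_t\|_F\lesssim1$ as well.

The residual satisfies $\dot E=-\Phi_{\mathrm{tr}}\Phi_{\mathrm{tr}}^\top E+\dot\Phi_{\mathrm{tr}}A$. The least eigenvalue of $\Phi_{\mathrm{tr}}\Phi_{\mathrm{tr}}^\top=K^{1/2}ZZ^\top K^{1/2}$ is $\gtrsim p$. By \eqref{eq:flow}, the second term has norm $\lesssim n^{1-\beta}\|E\|_F$. Therefore $\|E_t\|_F\le e^{-\mu t}\|E_0\|_F$ with $\mu\gtrsim p$, and
\[
\int_0^{t_1}\|\dot W\|_F\,dt\lesssim\Delta\sqrt n/p\le n^{-\beta/2}.
\]
The integral is below $1/4$ for large $n$, and $\|\dot A\|_F$ is also integrable. It follows that $t_1=\infty$, that the parameters converge, and that $E_\infty=0$.

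Finally, let $\bar V_t=(I-P_t)V_t+Z_t^+U$. Then $\Xi_{-1}\bar V_{-1}=\Gamma(\Psi)$ and $\bar V_\infty=V_\infty$. Because $(I-P)\dot V=0$, the derivative of $\bar V_t$ is $-\dot PV+\tfrac d{dt}Z^+U$. By \eqref{eq:path}, $\|V_\infty-\bar V_{-1}\|_F\lesssim\Delta/\sqrt p$. Hence
\[
\|\Xi_\infty V_\infty-\Gamma(\Psi)\|_F\le\|\Xi_\infty-\Xi_{-1}\|\,\|V_\infty\|_F+\|\Xi_{-1}\|\,\|V_\infty-\bar V_{-1}\|_F\lesssim\Delta,
\]
and \eqref{eq:white} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Apply Proposition~\ref{prop} conditionally on the initial lower layers, with $\Psi$ from Lemma~\ref{lem:deep}. Averaging in the dual formula gives $\dist(\Gamma(\Psi),G)\le Cn^{-\beta/10}$. By Lemma~\ref{lem:flow}, passing from $\Gamma(\Psi)$ to the whitened predictions adds an error $\lesssim\Delta/\sqrt n=n^{-\beta/2}$.
\end{proof}

\subsection{Consequences for Uncertainty Quantification}

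We now let the data be random and let $n\to\infty$, with Assumptions~\ref{a:act} and \ref{a:width} in force. Distances between laws are always taken conditionally on the data. Our first consequence concerns the usual output of an ensemble, its predictive distribution at a single point.

\begin{corollary}\label{cor:point}
Suppose the inputs are i.i.d.\ and Assumption~\ref{a:data} holds with probability tending to one. Let $\epsilon_i$ be the transport distance, for the cost $\min\{1,|\cdot|\}$, between $\mathcal N(0,I_r)$ and the law of $\Sigma_{ii}^{-1/2}\Bens^{-1/2}(f(x_{n+i})-M_i)$. Then $n^{-1}\sum_i\epsilon_i\to0$ in probability.
\end{corollary}
\begin{proof}
Since $\Sigma^{-1}$ is a block of $\bar K^{-1}$, we have $\Sigma_{ii}\ge\lambda$. Theorem~\ref{thm} and Cauchy--Schwarz bound the average by $C\|\Sigma\|^{1/2}n^{-\beta/10}$. It suffices to show that $\|\Sigma\|=O_P(\log n)$.

Choose $u_1,\dots,u_{2n}\in\R^{2n}$ with Gram matrix $\bar K$. Let $S_1$ and $S_2$ be the sums of $u_iu_i^\top$ over the training and query points. Swap each pair $(i,n+i)$ independently with probability $1/2$. This preserves the law of the inputs and makes $S_2-S_1$ a sum with independent signs. Conjugate by $(S_1+S_2+tI)^{-1/2}$. The summands then have norm at most $\kappa(1)/t$ and total variance at most $2\kappa(1)/t$. For $t=C\log n$, matrix Bernstein bounds the sum by $1/2$ with probability tending to one, which gives $S_2\preceq3S_1+tI$. Now $\Sigma$ is the Gram matrix of the projections of the query vectors onto $\ker S_1$. Hence $\|\Sigma\|\le t$.
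\end{proof}

Next, the ensemble has the defining guarantee of empirical Bayes: it matches an oracle who knows the prior.

\begin{corollary}\label{cor:oracle}
Let $p=2n$ and $s=0$, and let the inputs be as in Assumption~\ref{a:data}. Suppose the labels are drawn from $\pi_{B_0}$ for a fixed unknown $B_0\succ0$. Then
\[
\dist\big(\Sigma^{-1/2}(F-M)B_0^{-1/2},\,G\big)=O_P(n^{-\beta/10}).
\]
If $F$ is instead drawn from the posterior of $\pi_B$ for a fixed $B\ne B_0$, this distance stays bounded away from zero.
\end{corollary}
\begin{proof}
The rows of $K^{-1/2}Y$ are independent $\mathcal N(0,B_0)$ vectors, so $B^*=B_0+O_P(n^{-1/2})$. Also, $\E\|Y\|_F^2=n\kappa(1)\tr B_0$, so the label bound fails with probability $O(1/R)$. The first claim follows from Theorem~\ref{thm}. For the second, choose a unit vector $v$ with $\gamma=|B^{1/2}B_0^{-1/2}v|\ne1$. The statistic $X\mapsto|Xv|/\sqrt n$ is $n^{-1/2}$-Lipschitz. It converges to $\gamma$ under one law and to $1$ under the other.
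\end{proof}

Our last consequence does not require any prior to be correct. Let $Y_*$ hold the true query labels, and let
\[
\mathcal E=n^{-1}(Y_*-M)^\top(Y_*-M)
\]
be the test error matrix of the ensemble's centre $M$.

\begin{corollary}\label{cor:freq}
Let $(x_i,y_i)_{i\le2n}$ be i.i.d., with $x$ uniform on the sphere. The law of $y$ given $x$ is arbitrary and may depend on $d$, subject to $\E|y|^4\le R$ and $\E yy^\top\succeq I/R$. Suppose $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$ for a fixed integer $\ell\ge0$ and a fixed $\delta>0$. If $s=0$, then in probability
\[
\dist\Big(\sqrt{\tfrac{p-n}{n}}\,(F-M),\;G\,\mathcal E^{1/2}\Big)\to0 .
\]
\end{corollary}
\begin{proof}
After decreasing $\beta$, Assumption~\ref{a:data} holds and $Y$ has rank $r$ with probability tending to one. We follow the harmonic decomposition of \citet{ghorbani}. Matrix errors below are in operator norm.

Write $\kappa(t)=\sum_jb_jt^j$, and put $b=\sum_{j>\ell}b_j>0$. Fix an integer $J>\max\{\ell,2/\beta\}$. By near orthogonality, the terms with $j\ge J$ contribute $(\sum_{j\ge J}b_j)I+o_P(1)$ to $\bar K$. On spherical harmonics of degree $k$, the kernel $t^j$ has eigenvalue
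\[
\frac{j!/(j-k)!!}{d(d+2)\cdots(d+j+k-2)}
\]
if $j-k$ is even and nonnegative, and zero otherwise. So the eigenvalue $\xi_k$ of $\sum_{j<J}b_jt^j$ is either zero or of the order of an integer power of $1/d$. Its degree-$k$ component is $(b_k+o(1))Q_k$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. Proposition~3 of \citet{ghorbani} gives $(Q_k(\langle x_i,x_{i'}\rangle))_{i,i'}=I+o_P(1)$ when $k$ is fixed and $n\le d^{k-\delta}$. This covers $\ell<k<J$.

An orthonormal basis of the harmonics of degree at most $\ell$ has $O(d^\ell)$ elements, and the sum of their squares is constant. By matrix Bernstein, its empirical Gram matrix is $I+o_P(1)$ on each half of the sample. For $k\le\ell$, either $n\xi_k\to0$, in which case degree $k$ contributes $o_P(1)$ to $\bar K$, or $n\xi_k\to\infty$. Let $\varphi(x)\in\R^m$ list an orthonormal basis for the degrees of the second kind. Then $|\varphi(x)|^2=m=o(n)$. Let $H$, $H_*$ and $\bar H$ hold its values on the training, query and all inputs. Up to $o_P(1)$, the matrix $\bar K$ is $bI$ plus a matrix with the range of $\bar H$ whose nonzero eigenvalues diverge. The same holds for $K$ and $H$. Therefore
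\[
b\bar K^{-1}=I-\frac{\bar H\bar H^\top}{2n}+o_P(1),\qquad bK^{-1}=I-\frac{HH^\top}{n}+o_P(1).
\]
Let $P_*$ project onto the range of $H_*$. Block inversion gives
\[
\Sigma=b(I+P_*)+o_P(1),\qquad K_*K^{-1}=H_*H^\top/n+o_P(1).
\]

Put $\Theta=\E[\varphi(x)y^\top]$. Then $\E\|H^\top Y/n-\Theta\|_F^2\le m\,\E|y|^2/n\to0$, and likewise for the queries. Also, $Y^\top Y/n$ and $Y_*^\top Y_*/n$ are $\E yy^\top+o_P(1)$. Substituting shows that
\[
bB^*=\E yy^\top-\Theta^\top\Theta+o_P(1)=\mathcal E+o_P(1).
\]
Since $\|\Sigma\|$ and $\|B^*\|$ are bounded in probability, Theorem~\ref{thm} places $\sqrt{(p-n)/n}\,(F-M)$ within distance $o_P(1)$ of $\Sigma^{1/2}G(B^*)^{1/2}$. As $P_*$ has rank $o(n)$, we have $\|\Sigma^{1/2}-\sqrt b\,I\|_F=o_P(\sqrt n)$. The claim follows.
\end{proof}

At $p=2n$, the members thus scatter around their centre with the same second moments as the true labels. This accounts for both label noise and unlearned signal, even though every member has zero training error. At other widths the spread is wrong by the known factor $n/(p-n)$. Narrower ensembles are underconfident, wider ones are overconfident, and the correction needs no validation labels. In particular, two independent members $F,F'$ give a consistent estimate of the test error:
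\[
\frac{p-n}{2n^2}(F-F')^\top(F-F')-\mathcal E\to0\quad\text{in probability}.
\]

\section{Relationship to Existing Work}

\paragraph{Ensembles and empirical Bayes} The proposal that ensembles learn their prior is due to \citet{loaiza}, and \citet{villecroze} build on it by explicitly learning a prior for the last layer. Theorem~\ref{thm} establishes a version of this proposal in which the optimal prior is unique, differs from its posterior, and determines the spread of the ensemble. The two statements are compatible. Members are likelihood maximizers in weight space, while their predictions follow a Gaussian posterior at the queries. Estimating a prior covariance matrix from vector observations goes back to \citet{efron}. Data-dependent rescaling of the kernel also arises in exact Bayesian inference for deep linear networks \citep{li}, and \citet{hanin} connect it to marginal likelihood maximization at large depth. Those works do not concern gradient training.

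\paragraph{Ensembles and fixed priors} \citet{wilson} view ensembles as approximate Bayesian averaging. \citet{matthews} showed that training a linear model from a Gaussian prior sample gives an exact posterior sample, which corresponds to the limit $p/n\to\infty$ in \eqref{eq:bens}. When the tangent kernel differs from the prior kernel, infinitely wide ensembles are generally not posteriors \citep{lee19}. \citet{he} repair this by modifying the network. In our parameterization the readout dominates the tangent kernel, and training is unmodified. In these infinite-width results the ensemble covariance does not depend on the labels, so the adaptation in Corollaries~\ref{cor:oracle} and \ref{cor:freq} cannot occur.

\paragraph{Finite-width ensembles} Closest to our work are \citet{jacot} and \citet{dern}. When the random features are themselves Gaussian processes, their calculations make the ensemble variance proportional to the posterior variance, as in Observation~\ref{obs}. \citet{dern} argue that for general features this variance has no conventional Bayesian or frequentist meaning. We identify the proportionality factor as a rescaled maximum marginal likelihood estimate, and we prove that both meanings hold for actual neurons in high dimension. This does not conflict with their argument, which is not restricted to high dimension. The shrinking of ensemble uncertainty with model size has been observed empirically \citep{kirsch}, and \eqref{eq:bens} quantifies it in our setting.

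\paragraph{Gaussian universality} Replacing random features by Gaussian ones is an established way to compute training and test errors when $n$, $p$ and $d$ are proportional \citep{hulu,montanari}. Our use of Lindeberg's method follows that literature, and our use of Lipschitz concentration follows \citet{louart}. For polynomial sample sizes, \citet{hlm} compute the test error with spherical inputs, partly randomized targets and a positive ridge. \citet{defilippis} obtain dimension-free risk formulas with a positive ridge, under a concentration hypothesis on the features. The ridgeless limits of such formulas anticipate the factor $n/(p-n)$ in Corollary~\ref{cor:freq}. \citet{wangzhu} treat nearly orthogonal inputs when the width greatly exceeds $n$. These results describe scalar errors. To our knowledge, Proposition~\ref{prop} is the first to give the joint law of $n$ predictions for arbitrary fixed labels, without a ridge, at width proportional to $n$. The control of the hidden weights in Lemma~\ref{lem:flow} is in the spirit of lazy training \citep{chizat}.

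\section{Conclusions}

We identified the prior learned by a class of gradient-trained deep ensembles. It maximizes a penalized marginal likelihood, the penalty is set by the width and the initialization, and the members asymptotically sample the corresponding posterior. At width $2n$ with a zero initial readout the penalty vanishes. The ensemble then matches a Bayesian oracle, and for spherical inputs its spread matches its own test error. Whether comparable guarantees hold for strongly correlated inputs, equal widths, the cross-entropy loss, or substantial feature learning remains open.

\end{document}
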